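\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\MA}{\operatorname{MA}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\title[Canonical point processes and the Cheng--Yau metric]{Canonical point processes and the Cheng--Yau metric on Lipschitz pseudoconvex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Omega\subset\mathbb{C}^n$ be a bounded pseudoconvex domain with Lipschitz boundary. We sample points of $\Omega$ with density proportional to $|\det[f_i(z_j)]|^{2/k}$, where $(f_i)$ is a basis of a finite dimensional space of holomorphic functions, and let this space exhaust the $L^{2/k}$ Bergman space. Subsequential limits exist and have infinitely many points. We prove that, for any choice $\Lambda_k$ of such limits, $k^{-n}\Lambda_k$ converges to the volume form of the complete K\"ahler--Einstein metric of $\Omega$ and satisfies a large deviation principle with speed $k^n$. On smooth compactly supported perturbations of the K\"ahler potential, the rate function is the Mabuchi K-energy. For convex $\Omega$ the same holds for the finite processes defined by the Vandermonde determinants of degree $d_k$, whenever $d_k/k\to\infty$.
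\end{abstract}

\maketitle

\section{Introduction}
In \cite{Ber17}, Berman showed that the K\"ahler--Einstein metric of a compact manifold $X$ with ample canonical bundle can be recovered from random points. If $s_1,\dots,s_N$ is a basis of $H^0(X,K_X^k)$, then $|\det[s_i(z_j)]|^{2/k}$ defines, after normalization, a probability measure on $X^N$. As $k\to\infty$ the empirical measure converges to the normalized K\"ahler--Einstein volume form, and its large deviations are governed by the Mabuchi K-energy. See \cite{Ber20} for a survey.

The basic noncompact counterpart of this metric is due to Cheng--Yau \cite{CY80} and Mok--Yau \cite{MY83}. Every bounded pseudoconvex domain $\Omega\subset\mathbb{C}^n$ carries a complete K\"ahler--Einstein metric $dd^c\phi=\frac{i}{2\pi}\partial\overline{\partial}\phi$, whose potential satisfies
\begin{equation}\label{KE}
\MA(\phi):=\frac{1}{n!}(dd^c\phi)^n=e^{\phi}d\lambda,\qquad \phi\to+\infty\ \text{ at }\partial\Omega .
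\end{equation}
Here $\lambda$ is Lebesgue measure. The volume is typically infinite, so a probabilistic construction needs infinitely many points. The argument of \cite{Ber17} computes probabilities up to factors $e^{o(N)}$, and does not see a part of the configuration that consists of $o(N)$ points.

For determinantal processes, the passage to infinitely many points was made by Eum \cite{Eum24}. He used Fredholm determinants to find the limit of the scaled cumulant generating function for the process associated with the Bergman space of a weight $e^{-k\varphi}$. In \cite{Eum26} he obtained a large deviation principle with speed $k^{n+1}$ on Stein manifolds, under a growth condition on $\varphi$. In these results the potential $\varphi$ is given in advance, and the points reproduce $\MA(\varphi)$. With the exponent $2/k$ no potential is given, and the process is not determinantal.

In this paper we show that such processes solve (\ref{KE}) when $\partial\Omega$ is Lipschitz. We first let the number of points tend to infinity with $k$ fixed. The subsequential limits form a biholomorphically invariant class of infinite point processes (Definition \ref{can}). We do not prove that this class has only one member. Our main result (Theorem \ref{main}) is that, whichever member $\Lambda_k$ is chosen, $k^{-n}\Lambda_k$ converges to $\MA(\phi)$ and satisfies a large deviation principle. The rate function is the K-energy on the compactly supported perturbations of $\phi$ considered in \cite{Eum24}.

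The theorem also covers finite processes. For example, let $\Omega$ be bounded and convex, and let $\Delta_d=\det[z_j^{\alpha}]_{|\alpha|\leq d,\,j\leq N}$ be the Vandermonde determinant, where $N=\binom{n+d}{n}$. Then
\begin{equation}\label{vdm}
e^{\phi(z)}=\lim_{\substack{k\to\infty\\ d/k\to\infty}}\frac{N}{k^n}\,
\frac{\int_{\Omega^{N-1}}|\Delta_d(z,z_2,\dots,z_N)|^{2/k}\,d\lambda^{N-1}}{\int_{\Omega^N}|\Delta_d|^{2/k}\,d\lambda^N}
\qquad\text{in }L^1_{loc}(\Omega).
\end{equation}
The global behavior of Vandermonde ensembles is studied in \cite{Ber19}. In the regime of (\ref{vdm}), all but a vanishing fraction of the points go to $\partial\Omega$. The Cheng--Yau metric describes the points that stay inside.

The proof rests on estimates that are uniform in the number of points. The main one (Proposition \ref{fekete}) says that the points in a compact set nearly maximize a weighted determinant, the weight being determined by their own intensity. We compare this maximum with the Fredholm determinants of \cite{Eum24}. This gives a comparison principle between the intensity and smooth solutions of the Monge--Amp\`ere equation.

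For a deterministic construction of the Cheng--Yau metric by iterating Bergman kernels, see \cite{Tsu13}. For Bergman processes as limits of outliers of determinantal Coulomb gases in the plane, see \cite{BGNW21}. For local laws of Coulomb gases, where the interaction is a sum over pairs, see \cite{AS21}.

\section{Canonical point process}\label{sec2}
In this section $\Omega\subset\mathbb{C}^n$ is any bounded domain, and $\delta_\Omega(z)=\dist(z,\partial\Omega)$. Throughout, $k\geq2$ is an integer, so that $|a+b|^{2/k}\leq|a|^{2/k}+|b|^{2/k}$. Let
\[
A_k=\Big\{f\in\mathcal{O}(\Omega):\int_\Omega|f|^{2/k}d\lambda<\infty\Big\}.
\]
This space is separable for the metric $\int_\Omega|f-g|^{2/k}d\lambda$. Fix a bounded real function $u\in C^\infty(\Omega)$ and put $d\nu=e^{-u}d\lambda$. Empty products and empty determinants are equal to $1$.

\begin{definition}
Let $V\subset A_k$ be a subspace with basis $f_1,\dots,f_N$, $N\geq1$, and put $\Delta(z_1,\dots,z_N)=\det[f_i(z_j)]$. We define $\Lambda^u_{k,V}=\sum_j\delta_{z_j}$, where $(z_1,\dots,z_N)$ has the law
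\[
Z^{-1}|\Delta|^{2/k}d\nu^N,\qquad Z=\int_{\Omega^N}|\Delta|^{2/k}d\nu^N .
\]
When $u=0$ we write $\Lambda_{k,V}$.
\end{definition}

Expanding the determinant shows that $Z<\infty$, and the law does not depend on the basis. The \emph{intensity} of $\Lambda=\Lambda^u_{k,V}$ with respect to $\nu$ is
\[
\rho(x)=\frac{N}{Z}\int_{\Omega^{N-1}}|\Delta(x,z_2,\dots,z_N)|^{2/k}d\nu^{N-1}.
\]
It is continuous, and $\log\rho$ is plurisubharmonic (psh), because $\rho$ is an integral of functions with psh logarithm. We write $\langle h,\Lambda\rangle=\int h\,d\Lambda$.

We need the following fact on Lorentzian polynomials. Let $\sum_Sc_S\prod_{i\in S}t_i$ be a homogeneous multiaffine polynomial with $c_S\geq0$ that does not vanish when all $\operatorname{Im}t_i>0$. Then $\sum_Sc_S^{a}\prod_{i\in S}t_i$ is log-concave on the positive orthant for $0<a\leq1$. This is due to Anari, Liu, Oveis Gharan and Vinzant \cite[Theorem 1.7]{ALOV19}; see also \cite[Theorem 2.30, Proposition 3.25]{BH20}. Zhang \cite{Zha26} used the same log-concavity to prove the variance bound below for Gaussian $\beta$-ensembles.

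\begin{lemma}\label{poisson}
For bounded real Borel functions $g\geq0$ and $h$,
\begin{equation}\label{lap}
\E\Big[\prod_jg(z_j)\Big]\leq\exp\int_\Omega(g-1)\rho\,d\nu,\qquad
\operatorname{Var}\langle h,\Lambda\rangle\leq\int_\Omega h^2\rho\,d\nu .
\end{equation}
\end{lemma}
\begin{proof}
Let $y_1,y_2,\dots$ be independent points with law $\nu/\nu(\Omega)$, and let $a_i$ be the column vector $(f_1(y_i),\dots,f_N(y_i))$. For $L\geq N$ the vectors $a_1,\dots,a_L$ span $\mathbb{C}^N$ almost surely. Hence
\[
\det\Big[\sum_{i\leq L}t_ia_ia_i^*\Big]=\sum_{|S|=N}|\Delta(y_S)|^2\prod_{i\in S}t_i
\]
does not vanish when all $\operatorname{Im}t_i>0$. So $Q(t)=\sum_S|\Delta(y_S)|^{2/k}\prod_{i\in S}t_i$ is log-concave, and for $t\geq0$
\[
\frac{Q(t)}{Q(\mathbf 1)}\leq\exp\sum_{i\leq L}(t_i-1)\frac{\partial_iQ(\mathbf 1)}{Q(\mathbf 1)} .
\]
Put $t_i=g(y_i)$ and let $L\to\infty$. By the strong law of large numbers for $U$-statistics, the left side tends to $\E[\prod_jg(z_j)]$ and the exponent tends to $\E\langle g-1,\Lambda\rangle$. For the variance, take $g=e^{sh}$ and compare the terms of order $s^2$ in the logarithms.
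\end{proof}

Almost surely there are unique $\ell_1,\dots,\ell_N\in V$ with $\ell_j(z_i)=\delta_{ij}$. For $S\subset\{1,\dots,N\}$ and $x\in\Omega^{|S|}$ put
\begin{equation}\label{R}
R_S(x)=\big|\det[\ell_j(x_i)]_{j\in S,\,i\leq|S|}\big|^{2/k}=\frac{|\Delta(x,z_{S^c})|^{2/k}}{|\Delta(z)|^{2/k}} .
\end{equation}
In an expectation, the denominator cancels the density. For $|S|=1$ this gives
\begin{equation}\label{exch}
\E\Big[\sum_jh(z_j)|\ell_j(x)|^{2/k}\Big]=\rho(x)\int_\Omega h\,d\nu
\end{equation}
for all $x\in\Omega$ and Borel $h\geq0$. Identities of this kind were used for planar $\beta$-ensembles by Ameur \cite{Ame18}. We deduce a bound that does not depend on $V$.

\begin{proposition}\label{apriori}
We have $\rho\leq Ck^n\delta_\Omega^{-2n}$, where $C$ depends only on $n$ and $\sup|u|$.
\end{proposition}
\begin{proof}
Fix $x_0\in\Omega$ and put $R=\delta_\Omega(x_0)/2$. For $a\in B(x_0,R)$ let
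\[
r(a)=\frac{R-|a-x_0|}{10},\qquad m(a)=\int_{B(a,r(a))}\rho\,d\nu .
\]
The function $m$ is continuous and tends to $0$ at $\partial B(x_0,R)$. Let $a$ be a maximum point, and write $r=r(a)$ and $m=m(a)$. Since $\rho$ is subharmonic, $\rho(x_0)\leq CR^{-2n}m$. So it suffices to show that $m\leq Ck^n$, and we may assume $m\geq16$.

Every $a'\in B(a,3r)$ has $r(a')\geq r/2$. Thus a bounded number of balls $B(a',r(a'))$ cover $B(a,3r)$, and $\int_{B(a,3r)}\rho\,d\nu\leq Cm$. The submean inequality and (\ref{exch}) now give
\[
\E\Big[\sum_{z_j\in B(a,r)}\ \sup_{B(a,2r)}|\ell_j|^{2/k}\Big]\leq\frac{\nu(B(a,r))}{\lambda(B(a,r))}\int_{B(a,3r)}\rho\,d\lambda\leq C_1m .
\]
With probability at least $1/2$ the sum is at most $2C_1m$. By (\ref{lap}) and Chebyshev's inequality, $B(a,r)$ contains at least $m/2$ points with probability at least $3/4$. In a configuration with both properties there are $s\geq m/4$ indices $j$ such that $z_j\in B(a,r)$ and $|\ell_j|\leq(8C_1)^{k/2}$ on $B(a,2r)$.

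Let $d$ be the largest integer with $d^n<s$. Some combination $f=\sum c_j\ell_j$ of these $s$ functions, with $\max|c_j|=1$, vanishes to order $d$ at $a$. Since $f(z_j)=c_j$, the Schwarz lemma gives
\[
1\leq\sup_{B(a,r)}|f|\leq2^{-d}s\,(8C_1)^{k/2}.
\]
As $d\geq s^{1/n}-1$, this forces $s\leq Ck^n$.
\end{proof}

The next lemma is an elementary local version of Berman's submean inequality in large dimension \cite{Ber17}.

\begin{lemma}\label{submean}
Let $K\subset U\subset\subset\Omega$ with $K$ compact and $U$ open, let $w\in C(\Omega)$, and let $\epsilon>0$. There are a constant $C$ and probability measures $\sigma_1,\dots,\sigma_A$ on $U$ with bounded densities that have the following property. For every $m\geq0$ and every continuous symmetric $F\geq0$ on $\Omega^m$ that is subharmonic in each variable,
\[
\sup_{x\in K^m}F(x)e^{-\sum w(x_i)}\leq Ce^{\epsilon m}\int dt\int_{U^m}F(x)e^{-\sum w(x_i)}\,d\sigma_t^{m}(x).
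\]
Here $\sigma_t=\sum_at_a\sigma_a$, and $dt$ is the uniform probability measure on the simplex $\{t_a\geq0,\ \sum t_a=1\}$.
\end{lemma}
\begin{proof}
Choose $r>0$ so that for all $c\in K$ the ball $B(c,2r)$ lies in $U$ and the oscillation of $w$ on it is at most $\epsilon/4$. Choose $r'\in(0,r)$ with $(1+r'/r)^{2n}\leq e^{\epsilon/4}$. Cover $K$ by balls $B(c_a,r')$, $1\leq a\leq A$, with $c_a\in K$, and let $\sigma_a$ be the uniform measure on $B(c_a,r+r')$.

Write $G=Fe^{-\sum w(x_i)}$. Given $x\in K^m$, choose $a(i)$ with $x_i\in B(c_{a(i)},r')$. The submean inequality on the balls $B(x_i,r)$ gives
\[
G(x)\leq e^{\epsilon m/2}\int G\,d\sigma_{a(1)}\cdots d\sigma_{a(m)} .
\]
Let $m_a=\#\{i:a(i)=a\}$. By symmetry, the last integral occurs in the expansion of $\int G\,d\sigma_t^m$ with the coefficient $m!\prod_a(t_a^{m_a}/m_a!)$, and all other terms are nonnegative. The $dt$-integral of this coefficient is $\binom{m+A-1}{m}^{-1}\geq C^{-1}e^{-\epsilon m/2}$.
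\end{proof}

Given $K$ and $w$, let $J=\{j:z_j\in K\}$. For $P\subset J^c$ define
\begin{equation}\label{Y}
Y_P=\max_{S\subset J}\ \sup_{x\in K^{|S\cup P|}}R_{S\cup P}(x)\exp\Big(\sum_{j\in S}w(z_j)-\sum_iw(x_i)\Big).
\end{equation}
Thus $Y_\emptyset$ is the largest factor by which $|\Delta|^{2/k}e^{-\sum w(z_j)}$ can be increased by moving the points of $K$ within $K$. In $Y_P$ the outer points indexed by $P$ are moved into $K$ as well.

\begin{proposition}\label{fekete}
Let $K,U,w,\epsilon,C$ be as in Lemma \ref{submean}, and suppose that $\rho\leq k^ne^{w-\epsilon}$ on $U$. Then for every integrable Borel function $q\geq0$,
\[
\E\Big[\sum_{P\subset J^c}Y_P\prod_{j\in P}q(z_j)\Big]\leq C\exp\Big(\int_K(k^ne^w-\rho)\,d\nu+k^n\int_{\Omega\setminus K}q\,d\nu\Big).
\]
\end{proposition}
\begin{proof}
By (\ref{R}) we have $R_{S\cup P}(x)=R_{J\cup P}(x,z_{J\setminus S})$, so the maximum in (\ref{Y}) is attained at $S=J$. Define bounded functions $g_t$ by $k^ng_t\,d\nu=e^{\epsilon-w}d\sigma_t$. The hypothesis gives $\int g_t\rho\,d\nu\leq1$. Put
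\[
h=k^n(e^w1_K+q1_{\Omega\setminus K}),\qquad b=\int_\Omega h\,d\nu .
\]
Lemma \ref{submean}, applied to each $R_{J\cup P}$, gives
\[
\sum_{P\subset J^c}Y_P\prod_{j\in P}q(z_j)\leq C\int dt\sum_{S\subset\{1,\dots,N\}}X_{S,t},
\]
where
\[
X_{S,t}=\prod_{j\notin S}1_{\Omega\setminus K}(z_j)\prod_{j\in S}h(z_j)\int R_S(x)\prod_ig_t(x_i)\,d\nu^{|S|}(x).
\]
Insert (\ref{R}) into $\E[X_{S,t}]$. After the density cancels, the variables $z_S$ occur only in $\prod h(z_j)$, and they integrate to $b^{|S|}$. Renaming $x$ as $z_S$, we get
\[
\E[X_{S,t}]=b^{|S|}\,\E\Big[\prod_{j\in S}g_t(z_j)\prod_{j\notin S}1_{\Omega\setminus K}(z_j)\Big].
\]
Summing over $S$ and using Lemma \ref{poisson},
\[
\sum_S\E[X_{S,t}]=\E\Big[\prod_j(bg_t+1_{\Omega\setminus K})(z_j)\Big]\leq\exp\Big(b-\int_K\rho\,d\nu\Big).\qedhere
\]
\end{proof}

We now pass to infinitely many points. The space of Radon measures on $\Omega$ carries the vague topology.

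\begin{definition}\label{can}
A \emph{canonical process of level $k$} is a limit in law of processes $\Lambda_{k,V_j}$, where $V_1\subset V_2\subset\cdots$ are finite dimensional subspaces whose union is dense in $A_k$.
\end{definition}

If $F:\Omega'\to\Omega$ is biholomorphic, then $f\mapsto(f\circ F)(\det F')^k$ is an isometry between the spaces $A_k$, and $F$ carries the corresponding finite processes to each other. Hence the class of canonical processes is biholomorphically invariant.

\begin{proposition}\label{exist}
For every such sequence $(V_j)$, a subsequence of $\Lambda_{k,V_j}$ converges in law. If $\Lambda_{k,V_j}\to\Lambda$, then $\E[e^{\langle h,\Lambda_{k,V_j}\rangle}]\to\E[e^{\langle h,\Lambda\rangle}]$ for $h\in C_c(\Omega)$. Moreover $\Lambda$ has an intensity $\rho$ with $\log\rho$ psh, and the intensities $\rho_j$ of $\Lambda_{k,V_j}$ satisfy $\log\rho_j\to\log\rho$ in $L^1_{loc}$. Almost surely $\Lambda(\Omega)=\infty$.
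\end{proposition}
\begin{proof}
By Lemma \ref{poisson} and Proposition \ref{apriori}, every exponential moment of $\Lambda_{k,V_j}(K)$ is bounded in $j$ when $K$ is compact. This gives tightness, and convergence of the Laplace functionals and of the mean measures.

For $f\in V_j$ we have $f=\sum_if(z_i)\ell_i$, so (\ref{exch}) with $h=|f|^{2/k}$ yields
\begin{equation}\label{low}
|f(x)|^{2/k}\leq\rho_j(x)\int_\Omega|f|^{2/k}d\lambda .
\end{equation}
Together with Proposition \ref{apriori}, this shows that the psh functions $\log\rho_j$ are relatively compact in $L^1_{loc}$. The exponential of any limit is the density of the mean measure of $\Lambda$, so the whole sequence converges.

By density, (\ref{low}) holds for $\rho$ and all $f\in A_k$. Choose $f_i$ with $\int|f_i|^{2/k}d\lambda=1$ that vanish to order $i$ at a fixed point. By Montel's theorem $f_i\to0$ pointwise. Since $|f_i|^{2/k}\leq\rho$, dominated convergence shows that $\int\rho\,d\lambda=\infty$. Finally (\ref{lap}) gives $\E[e^{-\Lambda(\Omega)}]\leq\exp\int(e^{-h}-1)\rho\,d\lambda$ for all $h\in C_c(\Omega)$ with $0\leq h\leq1$. Letting $h\uparrow1$ gives $\Lambda(\Omega)=\infty$ almost surely.
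\end{proof}

\section{Weighted Bergman Space}
Let $D\subset\mathbb{C}^n$ be a bounded pseudoconvex domain, and let $SPSH(D)$ be the set of smooth strictly psh functions on $D$. For a bounded $\varphi\in SPSH(D)$, put $H(k\varphi)=\mathcal{O}(D)\cap L^2(e^{-k\varphi}d\lambda)$. Let $K_{k\varphi}$ be its reproducing kernel and put $B_{k\varphi}(z)=K_{k\varphi}(z,z)e^{-k\varphi(z)}$. We write $T_g$ for the Toeplitz operator on $H(k\varphi)$ with symbol $g$. It is of trace class if $g\in C_c(D)$. We use the following results.

\begin{theorem}[\cite{Eng02}, {\cite[Sections 3 and 4]{Eum24}}]\label{bergman}
The functions $k^{-n}B_{k\varphi}$ are locally uniformly bounded, and $k^{-n}B_{k\varphi}\,d\lambda\to\MA(\varphi)$ vaguely. If $\Theta_k$ is the determinantal process with kernel $K_{k\varphi}$ with respect to $e^{-k\varphi}d\lambda$, then $\det[I+T_{e^h-1}]=\E[e^{\langle h,\Theta_k\rangle}]$ for all real $h\in C_c(D)$.
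\end{theorem}

The intensity of $\Theta_k$ with respect to $\lambda$ is $B_{k\varphi}$. So Jensen's inequality gives, for every real $v\in C_c(D)$,
\begin{equation}\label{fred}
\log\det[I+T_{e^{kv}-1}]\geq k\int_DvB_{k\varphi}\,d\lambda=k^{n+1}\Big(\int_Dv\,\MA(\varphi)+o(1)\Big).
\end{equation}
We also use the following consequence of Andr\'eief's identity. For a bounded function $\omega\geq0$ and $g_1,\dots,g_m\in H(k\varphi)$,
\begin{equation}\label{gram}
\begin{split}
\det\Big[\int_Dg_i\overline{g_j}\,\omega\,d\lambda\Big]&=\frac{1}{m!}\int_{D^m}|\det[g_i(x_j)]|^2\prod_j\omega(x_j)\,d\lambda^m\\
&\leq e^{\lambda(D)}\sup_{x\in D^m}|\det[g_i(x_j)]|^2\prod_j\omega(x_j).
\end{split}
\end{equation}
The next lemma will bound the intensity from above.

\begin{lemma}\label{upperlem}
Let $0\leq v\in C_c(D)$. For all $m\geq0$, $g_1,\dots,g_m\in H(k\varphi)$ and $y_1,\dots,y_m\in\supp v$,
\begin{multline*}
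|\det[g_i(y_j)]|^{2/k}e^{-\sum\varphi(y_j)}\\
\leq(Ck^n)^{m/k}e^{k^n(\int v\MA(\varphi)+o(1))}\sup_{x\in D^m}|\det[g_i(x_j)]|^{2/k}e^{-\sum(\varphi+v)(x_j)},
\end{multline*}
where $C\geq1$ and the term $o(1)$ do not depend on $m$, $g_i$ or $y_j$.
\end{lemma}
\begin{proof}
We may assume that the $g_i$ are orthonormal in $H(k\varphi)$. By Hadamard's inequality, the $k$th power of the left side is at most $\prod_jB_{k\varphi}(y_j)\leq(Ck^n)^m$. The Gram matrix of the $g_i$ for the weight $e^{-k(\varphi+v)}$ is the compression of $I+T_{e^{-kv}-1}$ to their span. This operator lies between $0$ and $I$. By the min-max principle, the Gram determinant is therefore at least $\det[I+T_{e^{-kv}-1}]$. Now apply (\ref{fred}) to $-v$, and use (\ref{gram}).
\end{proof}

A lower bound for the intensity can hold only if $V$ is large. We measure this as follows.

\begin{definition}
For a subspace $V\subset A_k$, let $\varepsilon_k(V)$ be the infimum of $\int_\Omega\theta\,d\lambda$ over all Borel functions $\theta\geq0$ with this property: for every $f\in\mathcal{O}(\Omega)$ with $\|f\|_{L^2(\Omega)}\leq1$ there is $g\in V$ such that $|f-g|^{2/k}\leq\theta$ on $\Omega$.
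\end{definition}

\begin{lemma}\label{lowerlem}
Let $\Omega$ be bounded and pseudoconvex, and suppose that $\varepsilon_k(V_k)\to0$. Let $\varphi\in SPSH(\Omega)$ be bounded and let $0\leq v\in C_c(\Omega)$. For each large $k$ there are $M\geq0$, $f_1,\dots,f_M\in V_k$ and $x_1,\dots,x_M\in\{v>0\}$ such that
\begin{equation}\label{bigdet}
|\det[f_i(x_j)]|^{2/k}e^{-\sum(\varphi-v)(x_j)}\geq e^{k^n(\int v\MA(\varphi)-o(1))}.
\end{equation}
Moreover, for every compact $K\subset\Omega$, the function $q=(\sum_i|f_i|^2)^{1/k}$ satisfies
\begin{equation}\label{qbound}
q\leq e^{\varphi+o(1)}\ \text{ uniformly on }K,\qquad\int_{\Omega\setminus K}q\,d\lambda\leq e^{\sup\varphi}\lambda(\Omega\setminus K)+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Take $D=\Omega$. Let $\tau_1\geq\tau_2\geq\dots\geq0$ be the eigenvalues of $T_{e^{kv}-1}$, with orthonormal eigenfunctions $e_i$. Cover $\supp v$ by balls $B(c_a,r)$, $1\leq a\leq A$, with $B(c_a,3r)\subset\Omega$. A unit vector of $H(k\varphi)$ is bounded by $C^k$ on each $B(c_a,2r)$. If it vanishes to order $d$ at every $c_a$, it is bounded by $2^{-d}C^k$ on $\supp v$. This vanishing imposes at most $Ad^n$ linear conditions, so the min-max principle gives $\tau_i\leq\exp(Ck-ci^{1/n})$ for some $C,c>0$.

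Let $M=\#\{i:\tau_i\geq1\}$. The last bound shows that $M=O(k^n)$ and $\sum_{i>M}\tau_i=O(k^n)$. Hence (\ref{fred}) gives
\begin{equation}\label{tau}
\sum_{i\leq M}\log\tau_i\geq k^{n+1}\Big(\int_\Omega v\,\MA(\varphi)-o(1)\Big).
\end{equation}

Since $\|e_i\|_{L^2(\Omega)}^2\leq e^{k\sup\varphi}$, there are $f_1,\dots,f_M\in V_k$ and a function $\theta_k$ with $|e_i-f_i|^{2/k}\leq\theta_k$ for all $i\leq M$ and $\int\theta_k\,d\lambda\to0$. By the submean inequality,
\begin{equation}\label{close}
\max_{i\leq M}\sup_K|e_i-f_i|^{2/k}\to0\qquad\text{for every compact }K .
\end{equation}
Put $\omega=(e^{kv}-1)e^{-k\varphi}\leq C^k$. By (\ref{close}), $\sum_{i\leq M}\|e_i-f_i\|^2_{L^2(\omega)}\leq1/4$ for large $k$. The $e_i$ are orthogonal in $L^2(\omega)$, with squared norms $\tau_i\geq1$. Therefore
\[
\Big\|\sum c_if_i\Big\|_{L^2(\omega)}\geq\frac12\Big(\sum\tau_i|c_i|^2\Big)^{1/2}\qquad(c\in\mathbb{C}^M).
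\]
So the Gram determinant of the $f_i$ in $L^2(\omega)$ is at least $4^{-M}\prod_{i\leq M}\tau_i$. Since $\omega\leq1_{\{v>0\}}e^{-k(\varphi-v)}$, (\ref{gram}) and (\ref{tau}) give (\ref{bigdet}).

Finally,
\[
q\leq\Big(\sum_{i\leq M}|e_i|^2\Big)^{1/k}+M^{1/k}\max_{i\leq M}|e_i-f_i|^{2/k}.
\]
The second term tends to $0$ uniformly on $K$ and in $L^1(\Omega)$. On $K$ the first term is at most $(Ck^n)^{1/k}e^\varphi$, by Theorem \ref{bergman}. By H\"older's inequality, its integral over $\Omega\setminus K$ is at most $M^{1/k}e^{\sup\varphi}\lambda(\Omega\setminus K)^{1-1/k}$. This proves (\ref{qbound}).
\end{proof}

\begin{proposition}\label{examples}
Let $\Omega$ be a bounded domain with Lipschitz boundary.
\begin{enumerate}
\item If $k>2n$ and $(V_j)$ is as in Definition \ref{can}, then $\varepsilon_k(V_j)\to0$ as $j\to\infty$.
\item Let $\Omega$ be convex, and let $V_k$ be the space of polynomials of degree at most $d_k$. If $d_k/k\to\infty$, then $\varepsilon_k(V_k)\to0$.
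\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mathcal{B}$ be the unit ball of $\mathcal{O}(\Omega)\cap L^2(\Omega)$. Its elements satisfy $|f|^2\leq C\delta_\Omega^{-2n}$. Since the boundary is Lipschitz, $\delta_\Omega^{-s}$ is integrable for $s<1$.

(1) Given $\eta>0$, choose a compact $K$ with $\int_{\Omega\setminus K}(4C\delta_\Omega^{-2n})^{1/k}d\lambda\leq\eta$. By Montel's theorem there are $h_1,\dots,h_L\in\mathcal{B}$ such that each $f\in\mathcal{B}$ satisfies $|f-h_l|^{2/k}\leq\eta$ on $K$ for some $l$. For large $j$ there are $g_l\in V_j$ with $\sum_l\int|h_l-g_l|^{2/k}d\lambda\leq\eta$. The function
\[
\theta=\eta1_K+(4C\delta_\Omega^{-2n})^{1/k}1_{\Omega\setminus K}+\sum_l|h_l-g_l|^{2/k}
\]
shows that $\varepsilon_k(V_j)\leq(\lambda(\Omega)+2)\eta$.

(2) We may assume that $B(0,a)\subset\Omega\subset B(0,b)$. Put $\gamma=8b/a$. Fix a compact $K\subset\Omega$, and choose $c>0$ such that $\zeta z\in\Omega$ whenever $z\in K$ and $|\zeta-1|\leq2c$. Fix $r\in(0,1)$ with $1-r\leq c/2$. For $f\in\mathcal{B}$ define
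\[
G(z)=\sum_{j<k}\frac{(1-r)^j}{j!}\,\frac{\partial^j}{\partial\zeta^j}f(\zeta z)\Big|_{\zeta=r}.
\]
Cauchy's estimates on the disc $|\zeta-r|\leq c$ give $|f-G|\leq C_K((1-r)/c)^k$ on $K$.

Let $U=\{z:\dist(z,\Omega)<(1-r)a/4\}$. By convexity, $r\Omega+B(0,(1-r)a)\subset\Omega$. So if $z\in U$ and $|\zeta-r|\leq(1-r)/\gamma$, then $\zeta z\in\Omega$ and $\delta_\Omega(\zeta z)\geq(1-r)a/2$. Hence $G$ is holomorphic on $U$, and Cauchy's estimates give $|G|\leq C_r\gamma^k$ there.

We apply the Bernstein--Walsh--Siciak theorem \cite{Sic81} to the convex body $\overline\Omega$, together with the uniform boundedness principle. There are $C_r'$ and $\beta_r<1$ such that every holomorphic function bounded by $1$ on $U$ is within $C'_r\beta_r^d$ of a polynomial of degree at most $d$ on $\overline\Omega$. As $d_k/k\to\infty$, we obtain $g\in V_k$ with $\sup_\Omega|G-g|^{2/k}=o(1)$, uniformly in $f\in\mathcal{B}$. On $\Omega\setminus K$ we bound $|f-G|^{2/k}$ by $(C\delta_\Omega^{-2n})^{1/k}+C_r^{2/k}\gamma^2$. It follows that
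\[
\limsup_{k\to\infty}\varepsilon_k(V_k)\leq\lambda(\Omega)\Big(\frac{1-r}{c}\Big)^2+(1+\gamma^2)\lambda(\Omega\setminus K).
\]
Let $r\to1$, and then let $K$ increase to $\Omega$.
\end{proof}

\section{Monge--Amp\`ere Equation}
For the rest of the paper, $\Omega$ is a bounded pseudoconvex domain with Lipschitz boundary. As before, $u$ is smooth and bounded and $d\nu=e^{-u}d\lambda$. We study the problem
\begin{equation}\label{KEu}
\MA(\chi)=e^{\chi}d\nu,\qquad\chi\to+\infty\ \text{ at }\partial\Omega .
\end{equation}
We use the following known results.
\begin{enumerate}
\item[(a)] There is a smooth strictly psh function $\sigma:\Omega\to[-1,0)$ that tends to $0$ at $\partial\Omega$ \cite{Dem87}. There is also a psh function $\kappa$ with $C^{-1}\delta_\Omega^\alpha\leq-\kappa\leq C\delta_\Omega^\alpha$ for some $\alpha\in(0,1)$ \cite{Har08}.
\item[(b)] Let $D$ be a smoothly bounded strictly pseudoconvex domain, and let $F(z,s)$ be smooth, positive and nondecreasing in $s$ on $\overline D\times\mathbb{R}$. Then $\MA(\chi)=F(z,\chi)d\lambda$ has a strictly psh solution $\chi\in C^\infty(\overline D)$ with any given smooth boundary values \cite{CKNS85}. If $D$ is a ball, $F=F(z)$ and the boundary values are $0$, then $\sup|\chi|$ is bounded in terms of $D$ and $\|F\|_{L^2}$ \cite{Kol98}.
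\item[(c)] On locally bounded psh functions, $\MA$ is continuous under decreasing limits and under locally uniform limits. Let $\chi,\chi'$ be bounded and psh on a domain $D\subset\subset\Omega$, with $\MA(\chi)\geq e^\chi d\nu$, $\MA(\chi')\leq e^{\chi'}d\nu$ and $\liminf(\chi'-\chi)\geq0$ at $\partial D$. Then $\chi\leq\chi'$, by the comparison principle \cite{BT82}.
\end{enumerate}

Fix an exhaustion $D_1\subset\subset D_2\subset\subset\cdots$ of $\Omega$ by smoothly bounded strictly pseudoconvex domains. For integers $t\geq1$, let $\chi_{i,t}\in C^\infty(\overline{D_i})$ solve
\[
\MA(\chi_{i,t})=e^{\chi_{i,t}}d\nu\ \text{ in }D_i,\qquad\chi_{i,t}=t\ \text{ on }\partial D_i .
\]
Then $\chi_{i,t}\leq t$, and by (c) it decreases in $i$ and increases in $t$. Put $\chi_t=\lim_i\chi_{i,t}$. Our upper and lower bounds for the intensity lead to the two iterated limits of $\chi_{i,t}$, so we need to know that these agree.

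\begin{proposition}\label{large}
We have $\chi_{i,t}\geq-C_0$ with $C_0$ independent of $i$ and $t$, and
\[
\phi_u:=\lim_{i\to\infty}\lim_{t\to\infty}\chi_{i,t}=\lim_{t\to\infty}\chi_t .
\]
The function $\phi_u$ is the only locally bounded psh solution of (\ref{KEu}). Moreover $\sup|\phi_u-\phi_{u'}|\leq\sup|u-u'|$.
\end{proposition}
\begin{proof}
Constants in this proof do not depend on $i$ or $t$. On $B(a,R)$, problem (\ref{KE}) is solved by $c_n+\log\big(R^2(R^2-|z-a|^2)^{-n-1}\big)$ for a constant $c_n$. Comparison with this function plus $\sup|u|$ gives
\begin{equation}\label{up}
\chi_{i,t}(z)\leq C-2n\log\dist(z,\partial D_i).
\end{equation}

Given $i$, we multiply $\kappa$ by a fixed constant and mollify it at a small scale. So we may assume that $\kappa$ is smooth and psh near $\overline{D_i}$, and that $h=-\log(-\kappa)$ satisfies $h\geq0$ and $|h+\alpha\log\delta_\Omega|\leq C$ there. Then $e^{h/4}\leq C\delta_\Omega^{-1/4}\in L^2(\Omega)$. Applying (b) on a ball containing $\overline\Omega$, we find a smooth psh function $p$ with $-C\leq p\leq0$ and $\MA(p)\geq e^{h/4}d\nu$ on $D_i$. The function $p-\frac14\log(e^{-t}-\kappa)$ is psh and at most $\frac14\min(t,h)$, and its Monge--Amp\`ere measure is at least $\MA(p)$. By (c) it lies below $\chi_{i,t}$. Thus
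\begin{equation}\label{down}
\chi_{i,t}\geq\tfrac14\min(t,h)-C_0 .
\end{equation}

Now fix a compact $K\subset\Omega$ and a large $t$. Take $i$ so large that $h>t$ on $\partial D_i$, $K\subset D_i$, and $\dist(\cdot,\partial D_i)\geq\delta_\Omega/2$ on $K$. Take $j>i$ so large that $\dist(\cdot,\partial D_j)\geq\delta_\Omega/2$ on $\overline{D_i}$, and take any $t'$. On $\overline{D_i}$ put
\[
\chi=\chi_{i,t},\qquad f=\chi_{j,t'}-\chi,\qquad L=\sum_{a,b}\chi^{a\overline b}\partial_a\partial_{\overline b},
\]
where $(\chi^{a\overline b})$ is the inverse of the complex Hessian of $\chi$. Then $L\chi=n$. The arithmetic-geometric mean inequality gives $Lf\geq n(e^{f/n}-1)\geq f$. By (\ref{up}) and (\ref{down}), $f\leq C_1(1+h)$.

For $s=1,\dots,t$ consider the psh function $b_s=\exp(e^s\kappa)=\exp(-e^{s-h})$. Let $U_s$ solve the linear problem
\[
(1-L)U_s=b_s\ \text{ in }D_i,\qquad U_s=b_s\ \text{ on }\partial D_i .
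\]
Since $Lb_s\geq0$, the maximum principle gives $U_s\geq b_s$. By (\ref{down}),
\[
\sum_{s\leq t}b_s\leq\min(t,h)+1\leq4\chi+C_2=(1-L)(4\chi+4n+C_2).
\]
The maximum principle then gives $\sum_sU_s\leq4\chi+4n+C_2$. By (\ref{up}), $\sum_sU_s\leq C_K$ on $K$.

The set $\{z\in D_i:h<s\}$ is relatively compact in $D_i$. On its boundary we have $U_s\geq1/e$ and $f\leq2C_1s$. Since $(1-L)f\leq0\leq(1-L)U_s$, we get $f\leq2eC_1sU_s$ on this set. Divide by $s$ and sum over $\max_Kh<s\leq t$. This gives $f\leq C_K'/\log t$ on $K$. Letting $t'$, $j$ and $i$ tend to infinity in this order, we obtain
\[
0\leq\phi_u-\chi_t\leq C'_K/\log t\qquad\text{on }K .
\]

So $\chi_t\to\phi_u$ locally uniformly. By (c) and (\ref{down}), $\phi_u$ is a locally bounded psh solution of (\ref{KEu}). Let $\chi'$ be another one. By (c), $\chi'\leq\chi_{i,t}$ for fixed $i$ and large $t$, and $\chi'\geq\chi_{i,t}$ for fixed $t$ and large $i$. Hence $\chi'=\phi_u$. The last assertion holds for each $\chi_{i,t}$ by (c), and it passes to the limit.
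\end{proof}

In particular, $\phi_0$ is the Cheng--Yau potential $\phi$ of (\ref{KE}). To apply Lemma \ref{lowerlem} we need weights defined on all of $\Omega$.

\begin{lemma}\label{glue}
For every $t$ and every compact $E\subset\Omega$ there is a bounded $\varphi\in SPSH(\Omega)$ such that $\varphi\leq t+3$ on $\Omega$, and $\varphi\geq\chi_t$ and $\MA(\varphi)=e^\varphi d\nu$ on $E$.
\end{lemma}
\begin{proof}
Choose $A>0$ with $t+2+A\sigma<-C_0-1$ on $E$. Then choose $i$ with $E\subset D_i$ and $A\sigma>-1$ on $\partial D_i$. On $D_i$ let $\varphi$ be a regularized maximum of $\chi_{i,t}$ and $t+2+A\sigma$, chosen to equal the maximum where the two differ by at least $1$. It equals $\chi_{i,t}$ near $E$ and $t+2+A\sigma$ near $\partial D_i$. Extend it to $\Omega$ by the latter function.
\end{proof}

\section{Main Result}
We first find the limit of the intensity.

\begin{theorem}\label{local}
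Let $\Omega\subset\mathbb{C}^n$ be a bounded pseudoconvex domain with Lipschitz boundary, and let $u\in C^\infty(\Omega)$ be bounded. Let $V_k\subset A_k$ be finite dimensional subspaces with $\varepsilon_k(V_k)\to0$, and let $\rho_k$ be the intensity of $\Lambda^u_{k,V_k}$ with respect to $\nu$. Then
\[
\log(k^{-n}\rho_k)\to\phi_u\quad\text{and}\quad k^{-n}\rho_k\to e^{\phi_u}\qquad\text{in }L^1_{loc}(\Omega).
\]
\end{theorem}
\begin{proof}
By Proposition \ref{apriori}, the psh functions $\psi_k=\log(k^{-n}\rho_k)$ are locally uniformly bounded above. So every subsequence has a further subsequence that converges either in $L^1_{loc}$ to a psh function $\psi$, or locally uniformly to $\psi\equiv-\infty$. In both cases $e^{\psi_k}\to e^\psi$ in $L^1_{loc}$. We work along such a subsequence and show that $\psi=\phi_u$ almost everywhere.

Choose continuous functions $w_1\geq w_2\geq\cdots$ with $w_l>\psi$ everywhere and $w_l\downarrow\psi$. Let $w$ be one of them, let $K\subset\Omega$ be compact, and let $J$ and $Y_P$ be as in (\ref{Y}). By Hartogs' lemma there is $\epsilon>0$ such that $\psi_k\leq w-\epsilon$ on a fixed neighborhood of $K$ for all large $k$. Let $q\geq0$ be a deterministic integrable function, which may depend on $k$. By Proposition \ref{fekete} and Markov's inequality, with probability at least $1/2$,
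\begin{equation}\label{good}
\frac{1}{k^n}\log\sum_{P\subset J^c}Y_P\prod_{j\in P}q(z_j)\leq\int_K(e^w-e^\psi)\,d\nu+\int_{\Omega\setminus K}q\,d\nu+o(1).
\end{equation}
The variance bound in (\ref{lap}) shows that, for every bounded Borel function $g$ on $K$,
\begin{equation}\label{lln}
\frac{1}{k^n}\sum_{j\in J}g(z_j)\to\int_Kge^\psi d\nu\qquad\text{in probability.}
\end{equation}
Hence for each large $k$ we can fix a configuration that satisfies (\ref{good}), in such a way that $|J|=O(k^n)$ and the convergence (\ref{lln}) holds for one given function $g$.

\emph{The upper bound.} Let $K=\overline{D_i}$, $t>\max_Kw_1$, $\varphi=\chi_{i,t}$, $w=w_l$ and $q=0$. Then $v=(w-\varphi)_+$ belongs to $C_c(D_i)$, and $\varphi+v\geq w$. Let $S=\{j\in J:v(z_j)>0\}$. Apply Lemma \ref{upperlem} on $D_i$ to the functions $\ell_j$ and the points $z_j$ with $j\in S$. The determinant on the left side is $1$. By (\ref{Y}), the supremum on the right side is at most $Y_\emptyset\exp(-\sum_{j\in S}w(z_j))$. Therefore
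\[
\sum_{j\in J}v(z_j)\leq\frac{|J|}{k}\log(Ck^n)+k^n\Big(\int_Kv\,\MA(\varphi)+o(1)\Big)+\log Y_\emptyset .
\]
Divide by $k^n$ and use (\ref{good}) and (\ref{lln}). This gives
\[
\int_Kv\,(e^\psi-e^\varphi)\,d\nu\leq\int_K(e^w-e^\psi)\,d\nu .
\]
Letting $l\to\infty$, we get $\int_K(\psi-\varphi)_+(e^\psi-e^\varphi)\,d\nu\leq0$. So $\psi\leq\chi_{i,t}$ almost everywhere on $D_i$. Letting $t\to\infty$ and then $i\to\infty$, we conclude that $\psi\leq\phi_u$ almost everywhere.

\emph{The lower bound.} We claim that every bounded $\varphi\in SPSH(\Omega)$ satisfies
\begin{equation}\label{claim}
\int_\Omega(\varphi-\psi)_+\MA(\varphi)\leq\int_\Omega(\varphi-\psi)_+e^\psi d\nu .
\end{equation}
The integrand on the right is taken to be $0$ where $\psi=-\infty$. It is at most $e^\varphi$, so the right side is finite.

Fix $l_0$ and $v\in C_c(\Omega)$ with $0\leq v\leq(\varphi-w_{l_0})_+$. Let $w=w_l$ with $l\geq l_0$, and let $K\supset\supp v$ be compact. Take $f_1,\dots,f_M$, $x\in K^M$ and $q$ from Lemma \ref{lowerlem}. On $\{v>0\}$ we have $w\leq\varphi-v$, so (\ref{bigdet}) gives
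\begin{equation}\label{one}
e^{k^n(\int v\MA(\varphi)-o(1))}\leq|\det[f_i(x_j)]|^{2/k}e^{-\sum w(x_j)} .
\end{equation}
Since $f_i=\sum_jf_i(z_j)\ell_j$, the Cauchy--Binet formula gives
\[
\det[f_i(x_j)]=\sum_{P\subset J^c}\ \sum_{\substack{S\subset J\\|S|+|P|=M}}\det[f_i(z_j)]_{j\in S\cup P}\,\det[\ell_j(x_i)]_{j\in S\cup P}.
\]
We raise this to the power $2/k$. For the outer sum we use subadditivity. The inner sum has at most $2^{|J|}$ terms, and we bound each by the largest one. Hadamard's inequality gives $|\det[f_i(z_j)]_{j\in S\cup P}|^{2/k}\leq\prod_{j\in S\cup P}q(z_j)$. Using (\ref{Y}), we obtain
\begin{equation}\label{two}
\begin{split}
&|\det[f_i(x_j)]|^{2/k}e^{-\sum w(x_j)}\\
&\qquad\leq4^{|J|/k}\prod_{j\in J}\max\big(1,q(z_j)e^{-w(z_j)}\big)\sum_{P\subset J^c}Y_P\prod_{j\in P}q(z_j).
\end{split}
\end{equation}
Combine (\ref{one}) and (\ref{two}), take logarithms and divide by $k^n$. By (\ref{qbound}), (\ref{good}) and (\ref{lln}),
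\[
\int_\Omega v\,\MA(\varphi)\leq\int_K(\varphi-w)_+e^\psi d\nu+\int_K(e^w-e^\psi)\,d\nu+e^{\sup\varphi+\sup|u|}\lambda(\Omega\setminus K).
\]
The first term on the right is at most the right side of (\ref{claim}). Let $l\to\infty$, and then let $K$ increase to $\Omega$. The other two terms disappear. Taking the supremum over $v$ and letting $l_0\to\infty$ proves (\ref{claim}).

Now take $\varphi$ from Lemma \ref{glue}. The function $a\mapsto(a-\psi)_+(e^a-e^\psi)$ is nonnegative and nondecreasing. So (\ref{claim}) gives
\[
\int_E(\chi_t-\psi)_+(e^{\chi_t}-e^\psi)\,d\nu\leq\int_E(\varphi-\psi)_+(e^\varphi-e^\psi)\,d\nu\leq e^{t+3}\nu(\Omega\setminus E).
\]
Letting $E$ increase to $\Omega$, we get $\psi\geq\chi_t$ almost everywhere. By Proposition \ref{large}, $\psi\geq\phi_u$ almost everywhere.
\end{proof}

Let $\phi=\phi_0$ be the Cheng--Yau potential. Following \cite{Eum24}, we say that $v\in C_c^\infty(\Omega)$ is \emph{$\phi$-admissible} if $\phi+v\in SPSH(\Omega)$. For such $v$, the Monge--Amp\`ere energy is
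\[
\mathcal{E}(\phi+v)=\int_0^1ds\int_\Omega v\,\MA(\phi+sv)=\frac{1}{(n+1)!}\sum_{j=0}^n\int_\Omega v\,(dd^c(\phi+v))^j\wedge(dd^c\phi)^{n-j}.
\]

\begin{definition}
For $\phi$-admissible $v$, the \emph{Mabuchi K-energy} relative to $\phi$ is
\[
\mathcal{M}(\phi+v)=\int_\Omega\log\frac{\MA(\phi+v)}{\MA(\phi)}\,\MA(\phi+v)+\mathcal{E}(\phi+v)-\int_\Omega v\,\MA(\phi+v).
\]
For real $u\in C_c^\infty(\Omega)$ and a positive Radon measure $\mu$ on $\Omega$, we put
\[
\mathcal{F}(u)=\int_0^1ds\int_\Omega u\,\MA(\phi_{su}),\qquad
\mathcal{I}(\mu)=\sup_{u\in C_c^\infty(\Omega)}\Big\{\mathcal{F}(u)-\int_\Omega u\,d\mu\Big\}.
\]
\end{definition}

The formula for $\mathcal{M}$ is the usual Chen--Tian formula with a K\"ahler--Einstein reference metric. All its integrands have compact support. We can now state the main result.

\begin{theorem}\label{main}
Let $\Omega\subset\mathbb{C}^n$ be a bounded pseudoconvex domain with Lipschitz boundary. Suppose that either
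\begin{itemize}
\item $\Lambda_k$ is a canonical process of level $k$ for each $k$, or
\item $\Lambda_k=\Lambda_{k,V_k}$, where $V_k\subset A_k$ is finite dimensional and $\varepsilon_k(V_k)\to0$.
\end{itemize}
Let $\rho_k$ be the intensity of $\Lambda_k$. Then the following hold.
\begin{enumerate}
\item $k^{-n}\rho_k\to e^\phi$ in $L^1_{loc}(\Omega)$, and $dd^c\log\rho_k$ converges as a current to the complete K\"ahler--Einstein metric $dd^c\phi$.
\item For every real $u\in C_c^\infty(\Omega)$,
\[
\lim_{k\to\infty}\frac{1}{k^n}\log\E\big[e^{-\langle u,\Lambda_k\rangle}\big]=-\mathcal{F}(u).
\]
\item The random measures $k^{-n}\Lambda_k$ satisfy a large deviation principle in the vague topology, with speed $k^n$ and good rate function $\mathcal{I}$. The only zero of $\mathcal{I}$ is $\MA(\phi)$. In particular $k^{-n}\Lambda_k\to\MA(\phi)$ in probability.
\item If $v$ is $\phi$-admissible, then $\mathcal{I}(\MA(\phi+v))=\mathcal{M}(\phi+v)$.
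\end{enumerate}
\end{theorem}
\begin{proof}
We first prove (1) and (2) for $\Lambda_k=\Lambda_{k,V_k}$. Statement (1) follows from Theorem \ref{local} with $u=0$. For (2) we differentiate along a segment of test functions, as in \cite{Eum24}. Put $\mathcal{F}_k(u)=-k^{-n}\log\E[e^{-\langle u,\Lambda_k\rangle}]$. Tilting the law of $\Lambda_k$ by $e^{-\langle u,\Lambda_k\rangle}$ gives the law of $\Lambda^u_{k,V_k}$. So for $u,g\in C_c^\infty(\Omega)$, Theorem \ref{local} gives
\[
\frac{d}{ds}\mathcal{F}_k(u+sg)=\frac{1}{k^n}\E\big\langle g,\Lambda_{k,V_k}^{u+sg}\big\rangle\longrightarrow\int_\Omega g\,\MA(\phi_{u+sg}).
\]
By Proposition \ref{apriori}, these derivatives are bounded uniformly in $k$ and $s\in[0,1]$. Integrating with $u=0$ proves (2). Integrating with general $u$ then gives
\begin{equation}\label{dF}
\mathcal{F}(u+g)-\mathcal{F}(u)=\int_0^1ds\int_\Omega g\,\MA(\phi_{u+sg}).
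\end{equation}
Sequences with $\varepsilon_k(V_k)\to0$ exist by Proposition \ref{examples}(1), so (\ref{dF}) holds on every $\Omega$ under consideration.

Next let $\Lambda_k$ be canonical, and fix $u$. For each $k>2n$, choose $V_k$ far along the sequence that defines $\Lambda_k$. By Propositions \ref{exist} and \ref{examples}(1), we can arrange that $\varepsilon_k(V_k)\leq1/k$, that the logarithms of the intensities of $\Lambda_k$ and $\Lambda_{k,V_k}$ differ by at most $1/k$ in $L^1(D_k)$, and that their Laplace functionals at $u$ differ by a factor of at most $2$. So (1) and (2) follow from the previous case.

For (3) we use the abstract G\"artner--Ellis theorem \cite[Corollary 4.6.14]{DZ98}, as in \cite{Eum26}. It applies to an exponentially tight family of laws on a locally convex space whose limiting cumulant generating function is finite and Gateaux differentiable. It gives the large deviation principle, with the Legendre transform as a good rate function. We use the space of signed Radon measures with the weak topology defined by $C_c^\infty(\Omega)$. The positive measures form a closed subset, on which this is the vague topology.

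By Proposition \ref{large}, the density $e^{\phi_u-u}$ of $\MA(\phi_u)$ depends continuously on $u$, locally uniformly on $\Omega$. So (\ref{dF}) shows that $\mathcal{F}$ is Gateaux differentiable, with derivative $\MA(\phi_u)$ at $u$. For exponential tightness, take $g_i\in C_c^\infty(\Omega)$ with $g_i\geq1_{D_i}$. By (2), $\E[e^{\langle g_i,\Lambda_k\rangle}]\leq e^{C_ik^n}$ for all $k$. For $a>0$ the set
\[
\Big\{\mu\geq0:\int g_i\,d\mu\leq C_i+a+i\ \text{ for all }i\Big\}
\]
is compact, and by Markov's inequality $k^{-n}\Lambda_k$ lies outside it with probability at most $e^{-ak^n}$. This proves the large deviation principle. The functional $\mathcal{F}$ is concave, being a limit of concave functionals, and $\mathcal{F}(0)=0$. Hence $\mathcal{I}(\mu)=0$ if and only if $\mu$ is the derivative of $\mathcal{F}$ at $0$, which is $\MA(\phi)$.

For (4), put
\[
\mu_s=\MA(\phi+sv),\qquad u_s=sv-\log\frac{\mu_s}{\mu_0}\in C_c^\infty(\Omega),\qquad0\leq s\leq1 .
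\]
Then $\phi+sv$ solves (\ref{KEu}) with $u=u_s$, so $\phi_{u_s}=\phi+sv$ by Proposition \ref{large}. By Stokes' theorem, $\int_\Omega\partial_s\mu_s=0$. Thus (\ref{dF}) gives
\[
\frac{d}{ds}\mathcal{F}(u_s)=\int_\Omega\partial_su_s\,d\mu_s=\int_\Omega v\,d\mu_s ,
\]
and so $\mathcal{F}(u_1)=\mathcal{E}(\phi+v)$. Since $\mathcal{F}$ is concave and has derivative $\mu_1$ at $u_1$, the supremum that defines $\mathcal{I}(\mu_1)$ is attained at $u_1$. Therefore
\[
\mathcal{I}(\mu_1)=\mathcal{E}(\phi+v)-\int_\Omega u_1\,d\mu_1=\mathcal{M}(\phi+v).\qedhere
\]
\end{proof}

Bounded convex domains are pseudoconvex and have Lipschitz boundary. By Proposition \ref{examples}(2), Theorem \ref{main} applies to their Vandermonde ensembles whenever $d_k/k\to\infty$. This proves (\ref{vdm}).

\begin{remark}
Theorem \ref{local} needs some condition on the boundary. On the punctured disc, square integrable holomorphic functions extend across the puncture. So the polynomials of degree at most $d_k$, with $d_k/k\to\infty$, still satisfy $\varepsilon_k(V_k)\to0$, but they produce the Poincar\'e metric of the disc. We do not know whether Theorem \ref{main} holds for the canonical processes of every bounded pseudoconvex domain. On such a domain one can still apply it to each $D_i$ and then let $i\to\infty$, since the K\"ahler--Einstein potentials of the $D_i$ decrease to that of $\Omega$ \cite{CY80,MY83}.
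\end{remark}

\end{document}
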